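# Nonsymmetric block preconditioning with tridiagonal pivots: mesh-independent convergence for the model Poisson problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be the five-point Dirichlet Laplacian on a square. We give an incomplete block Cholesky matrix $M$, in natural ordering and with tridiagonal pivots, and a tridiagonal matrix $\Omega$, such that on every uniform mesh all eigenvalues $\nu$ of $\Omega M^{-1}A$ satisfy $\operatorname{Re}\nu>0$ and $1/6\le|\nu|\le 28$. A stationary iteration with this nonsymmetric preconditioning converges at a rate independent of the mesh width. With products of tridiagonal matrices as pivots, the same holds on cubes of any dimension, with other constants. A damped variant treats discontinuous coefficients of bounded contrast, under a restriction at the face where the sweeps begin.

## 1. Introduction

In this paper we ask how fast an iteration can converge if it is built from one incomplete block factorization with tridiagonal pivots. We consider the standard finite-difference equations $Ax=b$ for

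$$-\sum_{i=1}^d\frac{\partial}{\partial\xi_i}\Big(\lambda_i(\xi)\frac{\partial u}{\partial \xi_i}\Big)=f\quad\text{in }(0,1)^d,\qquad d\ge2. \tag{1}$$

The unknowns are grouped into $n$ blocks according to the value of $\xi_d$. We call the blocks lines.

For the *model problem*, $\lambda_i\equiv1$, the boundary conditions are of Dirichlet type, and $h=1/(n+1)$. Then $A=D+L+L^T$, where $L$ has the blocks $-I$ on its subdiagonal and $D$ has the diagonal blocks $2I+K$, with

$$K=K_1+\dots+K_{d-1}.$$

Here $K_i$ applies $\operatorname{tridiag}(-1,2,-1)$ in the direction $\xi_i$.

Concus, Golub, and Meurant [4] studied the preconditioning matrices

$$M=(\Delta+L)\Delta^{-1}(\Delta+L^T),\qquad \Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_n), \tag{2}$$

chiefly for $d=2$ and tridiagonal $\Delta_j$. Their experiments indicate condition numbers of order $h^{-2}$ for INV(1) and $h^{-1}$ for its modified form MINV(1).

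Later work reduced the order for the model problem to $h^{-2/3}$ by optimizing the pivots [3], [5], [6]. The same order is found when such a factorization is combined with ILU(0) [7]. To our knowledge it is the best published order for a single factorization of this kind. A reduction of the error that does not depend on $h$ has been obtained by cycling through about $\log(1/h)$ different factorizations [10], [2], in the manner of the alternating direction method [8].

We show that one factorization is enough. Let $\ell_j$ be the largest power of two that divides $j$, and put

$$\mu_j=\begin{cases}0,& j\text{ odd},\\ \ell_j^2/4,& j\text{ even},\end{cases}\qquad \Omega_j=\prod_{i=1}^{d-1}(I+\mu_jK_i),\qquad \Delta_j=\frac{j+1}{j}\,\Omega_j. \tag{3}$$

The sequence $\mu_j=0,1,0,4,0,1,0,16,\dots$ follows the marks on a ruler. With $\Omega=\operatorname{diag}(\Omega_j)$, the iteration is

$$x^{m+1}=x^m+\omega\,\Omega M^{-1}(b-Ax^m).$$

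For the model problem, the spectrum of $\Omega M^{-1}A$ lies in an explicit compact subset of the open right half-plane that depends only on $d$. For a suitable fixed $\omega$, the rate of convergence is independent of $h$. Table 1 compares the resulting bounds.

**Table 1.** *Pairs of sweeps sufficient to reduce the residual by a fixed power of $h$. Model problem, $d=2$. The first three rows are conjugate gradient bounds from the orders quoted above.*

| Method | Pairs of sweeps |
|---|---|
| INV(1) | $O(n\log n)$ |
| MINV(1) | $O(n^{1/2}\log n)$ |
| One optimized factorization | $O(n^{1/3}\log n)$ |
| Cycles of factorizations | $O(\log^2 n)$ |
| Pivots (3), scaled by $\Omega$ | $O(\log n)$ |

The use of a geometric range of parameters comes from [8] and [10]. The ranking of lines by powers of two is that of cyclic reduction [1] and of multigrid with semicoarsening [9]. Here the parameters are distributed over the lines of one sweep, and each line is coupled only to its two neighbors.

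Section 2 defines the preconditionings and reduces their analysis to a resolvent bound. Section 3 gives the two properties of the sequence (3) that we need. The model problem is treated in Section 4 and variable coefficients in Section 5.

## 2. Incomplete block factorization with one-sided scaling

All norms are Euclidean or spectral. We also write $K$ for the block diagonal matrix with blocks $K$. Block vectors are extended by zero outside $1\le j\le n$.

Given numbers $0<\sigma_j\le1$, define $V$ by $(Vx)_j=\sigma_jx_{j+1}$. We consider matrices

$$A=(I-V^T)H^{-1}(I-V)+T, \tag{4}$$

where $H=\operatorname{diag}(H_j)$ and $T=\operatorname{diag}(T_j)$ are symmetric positive definite. The model problem has this form with

$$\sigma_j=\frac{j}{j+1},\qquad H_j=\sigma_jI,\qquad T_j=K, \tag{5}$$

because $\sigma_j^{-1}+\sigma_{j-1}=2$.

### 2.1 RUL($\eta$)

For $0<\eta\le1$ let $F=(1-\eta)I+\eta\,\Omega^{-1}$. The preconditioning RUL($\eta$) is

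$$B=(I-V^TF)H^{-1}(I-VF),$$

and the associated iteration is

$$x^{m+1}=x^m+\omega B^{-1}(b-Ax^m). \tag{6}$$

A system $By=f$ is solved by the two sweeps

$$q_j=f_j+\sigma_{j-1}F_{j-1}q_{j-1},\quad j=1,\dots,n,$$
$$y_j=H_jq_j+\sigma_jF_{j+1}y_{j+1},\quad j=n,\dots,1.$$

We have $F_j=I$ for odd $j$. For $d=2$ the two sweeps therefore need at most $n$ tridiagonal solves, about half as many as INV(1). Only $\lfloor\log_2n\rfloor$ different tridiagonal matrices have to be factored.

In the case (5) with $\eta=1$, the nonzero blocks in row $j$ of $B$ are

$$-\Omega_{j-1}^{-1},\qquad \sigma_j^{-1}I+\sigma_{j-1}\Omega_{j-1}^{-1}\Omega_j^{-1},\qquad-\Omega_{j+1}^{-1}.$$

Those of $M$ are $-I$, $\Delta_j+\Delta_{j-1}^{-1}$, $-I$. (Terms with index $0$ or $n+1$ are omitted.) Hence $B=M\Omega^{-1}$, and (6) is the iteration of Section 1.

### 2.2 The pencil joining $A$ and $B$

For complex $\zeta$ put

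$$P(\zeta)=\zeta A+(1-\zeta)B,\qquad G=\zeta I+(1-\zeta)F.$$

The following identity is the reason for taking $\mu_j=0$ on alternate lines.

**Lemma 1.** $P(\zeta)=(I-V^TG)H^{-1}(I-VG)+\zeta T$.

*Proof.* The two sides agree at $\zeta=0$ and $\zeta=1$, so it suffices to show that the right side is affine in $\zeta$. The only term in doubt is $V^TGH^{-1}VG$. It is block diagonal with blocks $\sigma_{j-1}^2G_{j-1}H_{j-1}^{-1}G_j$, and one of $G_{j-1}$, $G_j$ is the identity. ∎

Thus $P(\zeta)x=f$ is equivalent to the first-order system

$$x-Hq=VGx,\qquad q+\zeta Tx-f=V^TGq. \tag{7}$$

Let

$$\mathcal N(\zeta)=\|K^{1/2}P(\zeta)^{-1}K^{1/2}\|,$$

with $\mathcal N=\infty$ if $P(\zeta)$ is singular. Throughout, $\zeta$ and $\nu\ne1$ are related by

$$\zeta=re^{i\alpha}=\frac1{1-\nu},\qquad\text{so that}\qquad A-\nu B=(1-\nu)P(\zeta). \tag{8}$$

**Lemma 2.** *Let $\Sigma$ be a compact subset of the open right half-plane, with $1\in\Sigma$. Suppose that $\mathcal N$ is locally bounded for $\nu\notin\Sigma$, uniformly over a family of pairs $(A,B)$. Then each $B^{-1}A$ has its spectrum in $\Sigma$. Moreover, there are $\omega>0$, $\rho<1$, and $C$, common to the family, such that the iterates (6) satisfy*

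$$\|K^{1/2}(A^{-1}b-x^m)\|\le C\rho^m\,\|K^{-1/2}(b-Ax^0)\|,\qquad m\ge0. \tag{9}$$

*Proof.* The first assertion follows from (8). For small $\omega>0$ the set $\Sigma$ lies in a disc $|1-\omega\nu|<\rho$ with $\rho<1$. The closure of this disc does not contain $0$. Cauchy's formula for the function $(1-\omega\nu)^m/\nu$ of the matrix $B^{-1}A$ gives

$$A^{-1}b-x^m=\frac1{2\pi i}\oint_{|1-\omega\nu|=\rho}\frac{(1-\omega\nu)^m}{\nu}\,(\nu B-A)^{-1}(b-Ax^0)\,d\nu .$$

The contour is compact and disjoint from $\Sigma$, so $\mathcal N$ is uniformly bounded on it. Now (9) follows from (8). ∎

## 3. Properties of the $\Omega_j$

The $K_i$ have a common orthonormal basis of eigenvectors, which we call *modes*. The matrices $V$, $F$, and $G$ act on each mode separately.

Fix a mode. Let $\lambda\in(0,4(d-1))$ be the eigenvalue of $K$, and let $\gamma_j$ be that of $I-\Omega_j^{-1}$. The eigenvalue of $\Omega_j$ lies between $1+\mu_j\lambda$ and $e^{\mu_j\lambda}$. Hence $\gamma_j=\psi(\ell_j)$, where $\psi$ is nondecreasing, $\psi(1)=0$, and

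$$\frac{\ell^2\lambda}{4+\ell^2\lambda}\le\psi(\ell)\le\min\Big(1,\frac{\ell^2\lambda}4\Big),\qquad \ell=2,4,8,\dots \tag{10}$$

The eigenvalue of $G_j$ is

$$g_j=1-\eta\gamma_j+\eta\gamma_j\zeta .$$

### 3.1 Damping in the sweeps

The lower bound in (10) shows that a sweep with $\eta=1$ damps the mode within about $\lambda^{-1/2}$ lines, as the exact factors do. This excludes large eigenvalues.

**Lemma 3.** *Suppose that $H_j\le\beta I$ and $T_j\le\beta K$ for all $j$, and let*

$$R=2+(16d-7)\beta^2/\eta^2.$$

*For $|\nu-1|\ge R$, $\mathcal N$ is bounded by a constant that depends only on $d,\beta,\eta$.*

*Proof.* We have $r\le1/R<1$. Hence $|g_j|\le1$ for all $j$, and $|g_j|\le1-\eta(1-r)\psi(\ell)$ if the power of two $\ell$ divides $j$.

On the given mode, $(VG)^t$ and $(V^TG)^t$ are weighted shifts. Their norms are bounded by products of $t$ consecutive $|g_j|$, and so by $(1-\eta(1-r)\psi(\ell))^{\lfloor t/\ell\rfloor}$. Summing over $t$, we find that $(I-VG)^{-1}$ and $(I-V^TG)^{-1}$ have norm at most $\ell/(\eta(1-r)\psi(\ell))$.

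With $y=\ell\sqrt\lambda/2$, (10) gives $\lambda\ell^2/\psi(\ell)^2\le4(y+1/y)^2$. If $\lambda\le2$, choose $\ell\ge2$ so that $1/\sqrt2\le y\le\sqrt2$; the bound is then at most $18$. If $\lambda>2$, choose $\ell=2$; the bound is then $4\lambda+8+4/\lambda$. In both cases it is at most $16d-7$.

Taking all modes together, we obtain

$$\|K^{1/2}(I-VG)^{-1}H(I-V^TG)^{-1}K^{1/2}\|\le\frac{(16d-7)\beta}{\eta^2(1-r)^2}.$$

Also $\|K^{-1/2}\zeta TK^{-1/2}\|\le r\beta$. The product of these two bounds is at most $R(R-2)/(R-1)^2<1$. Lemma 1 and a Neumann series complete the proof. ∎

### 3.2 A trace inequality

The upper bound in (10) shows that the lines which damp a given mode are not too numerous. This will exclude small eigenvalues.

**Lemma 4.** *Let $U_j,W_j,Q_j\ge0$ vanish outside $1\le j\le n$, and suppose that*

$$U_j\le U_{j+1}+Q_j,\qquad W_j\le W_{j-1}+Q_j,\qquad 1\le j\le n.$$

*Then*

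$$\sum_{j=1}^n\gamma_j(U_{j+1}+W_{j-1})\le\sum_jQ_j+\tfrac34\sqrt\lambda\sum_j(U_j+W_j).$$

*Proof.* Let $\ell\ge2$ be a power of two, and let $j\le n$ be a positive multiple of $\ell$. For $1\le t\le\ell$ we have $U_{j+1}\le U_{j+t}+\sum_{p=1}^{t-1}Q_{j+p}$. Averaging over $t$, and treating $W$ in the same way, we get

$$U_{j+1}+W_{j-1}\le\frac1\ell\sum_{t=1}^{\ell}(U_{j+t}+W_{j-t})+\sum_{p=1}^{\ell-1}\Big(1-\frac p\ell\Big)(Q_{j+p}+Q_{j-p}).$$

Sum over these $j$. A term of $Q$ whose index has remainder $p\neq0$ modulo $\ell$ receives weight at most $1-p/\ell$ from the multiple below it, and at most $p/\ell$ from the multiple above it. Therefore

$$\sum_{\ell\mid j,\ 1\le j\le n}(U_{j+1}+W_{j-1})\le\sum_jQ_j+\frac1\ell\sum_j(U_j+W_j).$$

Multiply by $\psi(\ell)-\psi(\ell/2)\ge0$ and sum over $\ell$. These multipliers have sum at most $1$, and those with $\ell\mid j$ have sum $\gamma_j$. It remains to bound

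$$\sum_{\ell}\frac{\psi(\ell)-\psi(\ell/2)}{\ell}=\sum_\ell\frac{\psi(\ell)}{2\ell}.$$

Let $\ell_*$ be the power of two, with exponent of either sign, for which $y=\ell_*\sqrt\lambda/2\in[1,2)$. Splitting the sum at $\ell_*$ and using (10), we bound it by

$$\frac1{\ell_*}+\frac{\ell_*\lambda}8=\frac{\sqrt\lambda}2\Big(\frac1y+\frac y2\Big)\le\frac34\sqrt\lambda .\qquad∎$$

## 4. The model problem

In this section (5) holds and $\eta=1$, so that (7) separates into modes. Fix a mode, and suppose that $0<r\le6/5$ and $|\alpha|<\pi$. Put

$$c=\cos(\alpha/2),\qquad s=|\sin(\alpha/2)|,\qquad k=\sqrt{r\lambda},\qquad k_j=k\sqrt{\sigma_j}.$$

### 4.1 Two inequalities

With $a_j=(k^2/\sigma_j)^{1/4}$, set $u_j=a_jx_j$, $w_j=q_j/a_j$, and $\varphi_j=f_j/a_j$. Then (7) becomes

$$u_j-k_jw_j=\tau_jg_{j+1}u_{j+1}, \tag{11a}$$
$$w_j+e^{i\alpha}k_ju_j-\varphi_j=\tau_{j-1}g_{j-1}w_{j-1}, \tag{11b}$$

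where $\tau_j=\sigma_j^{3/4}\sigma_{j+1}^{1/4}\le1$. Define

$$e_j=|u_j|^2+|w_j|^2,\qquad U_j=|g_ju_j|^2,\qquad W_j=|g_jw_j|^2,\qquad\theta_j=1-\gamma_j+r\gamma_j,$$

$$X^2=\sum k_je_j,\qquad Y=\sum\gamma_je_j,\qquad Z=\sum\theta_jk_je_j,\qquad\Phi^2=\sum|\varphi_j|^2/k_j .$$

Since $g_j$ is a convex combination of $1$ and $\zeta$,

$$|g_j|\le\theta_j,\qquad |g_j|^2\le1-\gamma_j(1-r^2). \tag{12}$$

We have $X\ge k\|x\|$, $\Phi=\|f\|/k$, and $Z\ge\min(1,r)X^2$. A bound $Z\le C\Phi X$, valid for all solutions of (11) on all modes, therefore implies that $P(\zeta)$ is nonsingular and

$$\mathcal N(\zeta)\le \frac{C}{r\min(1,r)}. \tag{13}$$

In what follows, the constants in $O(\Phi X)$ depend only on $d$ and $\zeta$, and are locally bounded in $\zeta$ on the region considered. We shall use the bounds $\sum|\varphi_j|e_j^{1/2}\le\Phi X$ and $k_j^2\le5d$, and the elementary inequality

$$|z|^2\le|z-z'|^2+2|z||z'|. \tag{14}$$

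Multiply (11b) by $\overline{g_ju_j}$ and sum over $j$. By (11a) the right side becomes $\sum g_jw_j\overline{(u_j-k_jw_j)}$. Hence

$$\sum k_j\big(e^{i\alpha}\bar g_j|u_j|^2+g_j|w_j|^2\big)=\sum(g_j-\bar g_j)w_j\bar u_j+\sum\varphi_j\bar g_j\bar u_j .$$

Now multiply by $e^{-i\alpha/2}$ and take real parts. Since $\operatorname{Re}(e^{-i\alpha/2}g_j)=c\theta_j$ and $|g_j-\bar g_j|=2\gamma_j|\operatorname{Im}\zeta|$, we obtain the first inequality,

$$cZ\le|\operatorname{Im}\zeta|\,Y+O(\Phi X). \tag{15}$$

The second is a discrete relative of Rellich's identity. We have

$$|u_j-k_jw_j|^2+|w_j+e^{i\alpha}k_ju_j|^2=(1+k_j^2)e_j+2k_j\operatorname{Re}\big((e^{-i\alpha}-1)w_j\bar u_j\big),$$

and $|e^{-i\alpha}-1|=2s$. From (11) and (14) it follows that

$$(1+k_j^2-2sk_j)\,e_j\le U_{j+1}+W_{j-1}+2(1+k_j^2)^{1/2}|\varphi_j|e_j^{1/2}. \tag{16}$$

### 4.2 Confinement to the right half-plane

Consider the closed set

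$$S=\{1-te^{i\phi}:\ t\ge0,\ \ t(1+\cos\phi)\le3-\cos\phi\}.$$

A point of $S$ with $\cos\phi\le0$ has real part at least $1$. A point with $\cos\phi>0$ has real part at least $(1-\cos\phi)^2/(1+\cos\phi)$. Hence $S$ meets the closed left half-plane only at the origin.

**Lemma 5.** *For $\nu\notin S$, $\mathcal N$ is locally bounded, uniformly in $n$.*

*Proof.* By (8), $\nu\notin S$ is equivalent to

$$1-r>s^2(1+r). \tag{17}$$

In particular $r<1$ and $|\alpha|<\pi$. Summing (16) over $j$ and using (12), we get

$$(1-r^2)Y+\sum k_j^2e_j\le2sX^2+O(\Phi X).$$

Since $|\operatorname{Im}\zeta|=2rsc$, (15) gives $Z\le2rsY+O(\Phi X)$. Using also $2s(1-r)k_j\le s^2(1-r)^2+k_j^2$, we find

$$\begin{aligned}2sX^2&=2sZ+2s(1-r)\sum\gamma_jk_je_j\\&\le\big(4rs^2+s^2(1-r)^2\big)Y+\sum k_j^2e_j+O(\Phi X).\end{aligned}$$

The sums $\sum k_j^2e_j$ cancel, and there remains

$$(1+r)\big(1-r-s^2(1+r)\big)Y\le O(\Phi X).$$

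By (17), $Y=O(\Phi X)$. Hence $Z=O(\Phi X)$, and (13) applies. ∎

### 4.3 Separation from the origin

**Lemma 6.** *For $|\nu|\le1/6$, $\mathcal N$ is bounded uniformly in $n$.*

*Proof.* The point $\zeta$ lies in the disc with diameter $[6/7,6/5]$. Thus

$$\tfrac67\le r\le\tfrac65,\qquad|\operatorname{Im}\zeta|\le\tfrac6{35},\qquad|\sin\alpha|\le\tfrac16,\qquad c^3>0.98 .$$

By (11) and (14),

$$|u_j|^2\le U_{j+1}+k_je_j,\qquad|w_j|^2\le W_{j-1}+k_je_j+2|\varphi_j||w_j| .$$

Multiply these by $|g_j|^2$, which by (12) is at most $1+\frac{11}{25}\gamma_j$. The hypothesis of Lemma 4 then holds with

$$Q_j=\tfrac{11}{25}\gamma_j(U_{j+1}+W_{j-1})+|g_j|^2\big(k_je_j+2|\varphi_j||w_j|\big).$$

For $Y'=\sum\gamma_j(U_{j+1}+W_{j-1})$, that lemma gives

$$\tfrac{14}{25}Y'\le\sum|g_j|^2\big(k_j+\tfrac34\sqrt\lambda\big)e_j+O(\Phi X).$$

Since $\sigma_j\ge1/2$, we have $k_j^2\ge3\lambda/7$, and so $\frac34\sqrt\lambda\le1.15\,k_j$. Also $|g_j|^2\le\frac65\theta_j$. Therefore

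$$Y'\le\tfrac{25}{14}\cdot\tfrac65\cdot2.15\,Z+O(\Phi X)\le4.61\,Z+O(\Phi X).$$

Next, $1+k_j^2-2sk_j\ge1-s^2=c^2$. Multiplying (16) by $\gamma_j$ and summing, we get $c^2Y\le Y'+O(\Phi X)$. Inserting this in (15) yields

$$0.98\,Z\le c^3Z\le\tfrac6{35}\cdot4.61\,Z+O(\Phi X)\le0.8\,Z+O(\Phi X).$$

Thus $Z=O(\Phi X)$, and (13) applies. ∎

### 4.4 Spectrum and convergence

The three regions together give the main result.

**Theorem 1.** *Let $A$ be the matrix of the model problem in dimension $d\ge2$, and let $M$ and $\Omega$ be given by (2) and (3). For every $n$, each eigenvalue $\nu$ of $\Omega M^{-1}A$ lies in $S$ and satisfies*

$$\operatorname{Re}\nu>0,\qquad|\nu|\ge\tfrac16,\qquad|\nu-1|\le16d-5 .$$

*There are $\omega>0$, $\rho<1$, and $C$, depending only on $d$, such that the iteration $x^{m+1}=x^m+\omega\,\Omega M^{-1}(b-Ax^m)$ satisfies (9). In particular,*

$$\|A^{-1}b-x^m\|\le2C\rho^m\,\|A^{-1}\|\,\|b-Ax^0\|. \tag{18}$$

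*Proof.* The set

$$\Sigma=\{\nu\in S:\ |\nu|\ge\tfrac16,\ |\nu-1|\le16d-5\}$$

is compact, contains $1$, and lies in the open right half-plane. Its complement is the union of three open sets. On these, $\mathcal N$ is locally bounded uniformly in $n$, by Lemma 5, Lemma 6, and Lemma 3 with $\beta=\eta=1$. Hence Lemma 2 applies. Finally, (18) follows from (9) because $\|K^{-1}\|=\frac d{d-1}\|A^{-1}\|$. ∎

By (18), the relative residual after $m$ steps is at most $2C\rho^m\kappa(A)$. It is therefore below $\varepsilon$ after $O(\log n+\log(1/\varepsilon))$ steps. The bound for cycles of factorizations has the product of these two logarithms in place of their sum. Our count holds also for GMRES with right preconditioning by $B$, which minimizes the residual over an affine space containing $x^m$ and needs no value of $\omega$.

The scaling by $\Omega$ is indispensable for these pivots. Let $d=2$ and $n\ge2$, and consider the quotient $(Ax,x)/(Mx,x)$ for coordinate vectors $x$. On the first line it equals $2$. On the line whose index is the largest power of two not exceeding $n$, it is less than $32/n^2$. Thus $\kappa(M^{-1}A)>n^2/16$.

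## 5. Variable coefficients

We return to the general form (4). The blocks need not commute with one another or with $K$, and no relation is assumed between the blocks on different lines.

**Hypothesis (H).** *The matrix $A$ has the form (4), with scalars $0<\sigma_j\le1$, and for some $\beta\ge1$*

$$\beta^{-1}I\le H_j\le\beta I,\qquad\beta^{-1}K\le T_j\le\beta K,\qquad 1\le j\le n.$$

### 5.1 Problems that satisfy the hypothesis

Let the coefficients in (1) lie between two positive constants. Impose Dirichlet conditions on all faces, except possibly $\xi_d=0$. Then

$$(Ax,x)=\sum_{j=0}^n\big(C_j(x_{j+1}-x_j),\,x_{j+1}-x_j\big)+\sum_{j=1}^n(T_j^0x_j,x_j).$$

The diagonal matrices $C_j$ contain the values of $\lambda_d$, and $T_j^0$ lies between two fixed positive multiples of $K$. A bounded nonnegative term of order zero may be included in $T_j^0$, because $K\ge4h^2I$.

(a) *Neumann condition on $\xi_d=0$.* Here $C_0=0$. Hypothesis (H) holds with $\sigma_j=1$, $H_j=C_j^{-1}$, and $T_j=T_j^0$.

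(b) *Dirichlet condition on $\xi_d=0$, with $\lambda_d$ constant on a strip of fixed width along that face.* Let $C_0=\dots=C_p=c_0I$, where $p$ is at least a fixed fraction of $n$. Put $\chi=\pi/(2p+1)$ and

$$\sigma_j=\frac{\sin j\chi}{\sin(j+1)\chi}\quad(j\le p),\qquad\sigma_j=1\quad(j>p),\qquad H_j=\sigma_jC_j^{-1}.$$

Then $\sigma_0=0$, $\sigma_p=1$, and $\frac12\le\sigma_j\le1$ for $j\ge1$. For $1\le j\le p$ we have $\sigma_j^{-1}+\sigma_{j-1}=2\cos\chi$. Thus (4) holds with

$$T_j=T_j^0+2c_0(1-\cos\chi)I\quad(j\le p),\qquad T_j=T_j^0\quad(j>p).$$

The added term is $O(h^2)$, so (H) holds.

In both cases $\beta$ is independent of $h$, and the coefficients may otherwise jump at every mesh point.

### 5.2 Convergence of RUL($\eta$)

**Theorem 2.** *Under Hypothesis (H), let $B$ be the preconditioning RUL($\eta$) with $\eta=1/(30\beta^2)$. Each eigenvalue $\nu$ of $B^{-1}A$ satisfies*

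$$\operatorname{Re}\nu\ge\tfrac12,\qquad|\nu-1|\le2+900(16d-7)\beta^6 .$$

*The iteration (6) satisfies (9), with $\omega>0$, $\rho<1$, and $C$ depending only on $\beta$ and $d$.*

*Proof.* By Lemmas 2 and 3, it suffices to bound $\mathcal N$ locally for $\operatorname{Re}\nu\le\frac12$. For such $\nu$ we have $|\zeta-1|\le1$. Hence

$$|\alpha|<\pi/2,\qquad|\operatorname{Im}\zeta|\le\min(1,\sqrt r),\qquad\|G-I\|\le\eta,$$

and $|g_j|^2\le1+3\eta\gamma_j$ on each mode.

Let $x,q,f$ satisfy (7). Put $J=(rK)^{1/2}$, which commutes with $G$ and has the eigenvalue $k=\sqrt{r\lambda}$ on a mode. In this proof we set

$$X^2=\|q\|^2+\|Jx\|^2,\qquad\Phi=\|J^{-1}f\|.$$

For the components of $x$ and $q$ along a mode we set $U_j=k|x_j|^2$ and $W_j=|q_j|^2/k$, and we let

$$Y=\sum_{\text{modes}}\sum_j\gamma_j(U_j+W_j).$$

By (H),

$$\|Hq\|\le\beta\|q\|,\qquad\|J^{-1}\zeta Tx\|\le\beta\|Jx\|. \tag{19}$$

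Take the inner product $(u,v)=v^*u$ of the second equation in (7) with $Gx$, and use the first equation. This gives

$$\zeta(Tx,Gx)+(Gq,Hq)=((G-G^*)q,x)+(f,Gx).$$

Multiply by $e^{-i\alpha/2}$ and take real parts. If $G$ is replaced by $I$, the left side becomes

$$\cos(\alpha/2)\,\big[r(Tx,x)+(Hq,q)\big]\ge \frac{X^2}{\sqrt2\,\beta}.$$

By (19), the replacement changes it by at most $\beta\eta X^2$. Therefore

$$\Big(\frac1{\sqrt2\,\beta}-\beta\eta\Big)X^2\le\eta\,|\operatorname{Im}\zeta|\,Y+2\Phi X. \tag{20}$$

To estimate $Y$, put $v=Hq$ and $v'=f-\zeta Tx$. Along each mode, (7) reads

$$x_j-v_j=\sigma_jg_{j+1}x_{j+1},\qquad q_j-v_j'=\sigma_{j-1}g_{j-1}q_{j-1}.$$

By (14), the hypothesis of Lemma 4 holds with

$$Q_j=3\eta(\gamma_{j+1}U_{j+1}+\gamma_{j-1}W_{j-1})+2k|x_j||v_j|+2|q_j||v'_j|/k .$$

Since $U_j+W_j\le U_{j+1}+W_{j-1}+2Q_j$, that lemma gives

$$\sum_j\gamma_j(U_j+W_j)\le3\sum_jQ_j+r^{-1/2}\sum_j\big(k^2|x_j|^2+|q_j|^2\big).$$

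By the Cauchy–Schwarz inequality and (19), the sum of the $Q_j$ over all lines and modes is at most $3\eta Y+2\beta X^2+2\Phi X$. Hence

$$Y\le9\eta Y+(6\beta+r^{-1/2})X^2+6\Phi X .$$

Because $\eta\le1/30$ and $|\operatorname{Im}\zeta|\le\min(1,\sqrt r)$, it follows that

$$\eta\,|\operatorname{Im}\zeta|\,Y\le14\beta\eta X^2+\Phi X .$$

Insert this in (20) and use $15\beta\eta=1/(2\beta)$. We obtain $(1/\sqrt2-1/2)X^2\le3\beta\Phi X$, so that $X\le15\beta\Phi$. Thus $\mathcal N(\zeta)\le15\beta/r$. ∎

## 6. Concluding remarks

For the model problem, the dependence of the convergence rate on $h$ observed in [4] is not forced by the natural ordering or by tridiagonal pivots. It disappears when the pivots follow (3) and the preconditioning is scaled on one side. The proof of Theorem 2 uses no common eigenvectors of the blocks of $A$, so it reaches discontinuous coefficients, to which the classical analysis of parameter cycles does not apply.

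The results have the following limits.

(i) The matrix $B$ is not symmetric. The theorems concern (6) and GMRES, and not the conjugate gradient method. Nor do they say that the residual decreases during the first $O(\log n)$ steps.

(ii) The spectral bounds of Theorem 1 are moderate. The values of $\omega$ and $\rho$ furnished by the proof, and the constants of Theorem 2, are far less favorable and have not been optimized. We report no numerical experiments and claim no advantage over multigrid or fast Poisson solvers.

(iii) Pure Neumann conditions and coefficients of unbounded contrast are not covered.
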